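# Downweighting versus deletion: sharp bounds for case-influence graphs in penalized quantile and expectile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cook's distance measures the influence of an observation by deleting it, and a case-influence graph records the same distance as its weight falls from one to zero. In ridge regression the graph is monotone, but with other losses a partial weight can move the fit farther than deletion. In this paper, we determine how much farther. For convex losses whose curvature varies by a factor $\kappa$, we find the exact worst case, with and without ridge penalty. The threshold for monotonicity is $\kappa=9$, so expectile regression always has monotone graphs exactly when $0.1\le\tau\le0.9$. For quantile regression with one predictor, the answer depends on the arithmetic of the sample size. If $n\tau$ or $(n-1)\tau$ is an integer, the graph exceeds Cook's distance by a factor of at most $n$ times the leverage. Otherwise the factor is unbounded, and it has a heavy tail even for Gaussian data. With two predictors any shape can occur, but the $n$ deletions together still control all the graphs, and we find the exact order of this control.

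## 1 Introduction

Case deletion is the usual device for judging how much a fitted model depends on one observation (Cook, 1977). A finer device is to give the observation a weight $\omega\in[0,1]$ (Pregibon, 1981; Cook, 1986). Given data $(x_j,y_j)\in\mathbb R^p\times\mathbb R$, $j=1,\dots,n$, a convex loss $\rho$ and $\lambda\ge0$, consider

$$
\underset{\beta_0\in\mathbb R,\ \beta\in\mathbb R^p}{\text{minimize}}\quad \sum_{j\ne i}\rho(y_j-\beta_0-x_j^\top\beta)+\omega\rho(y_i-\beta_0-x_i^\top\beta)+\frac\lambda2\|\beta\|^2. \tag{1}
$$

Let $\hat f^i_\omega\in\mathbb R^n$ be the fitted values and $\hat f=\hat f^i_1$. Up to normalization, the case-influence graph is $D_i(\omega)=\|\hat f-\hat f^i_\omega\|^2$, and Cook's distance is its leave-one-out (LOO) endpoint $D_i(0)$.

Tu et al. (2019) gave an algorithm that solves (1) for all $\omega$ under the check loss $\rho_\tau(r)=\tau r_++(1-\tau)(-r)_+$. They proved that the graphs of ridge regression are monotone, as are those of least squares (Cook and Weisberg, 1982). In quantile regression they found cases with nearly equal Cook's distances and very different graphs. This raises the question of whether deletion bounds the graph at all. We measure the overshoot by

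$$
R_i=\frac{\sup_\omega D_i(\omega)}{D_i(0)},\qquad R=\frac{\max_i\sup_\omega D_i(\omega)}{\max_j D_j(0)},
$$

with $0/0=1$. The first ratio is the influence missed by one deletion statistic. The second is the influence missed by all $n$ of them, and $R\le\max_iR_i$.

Much of the literature goes in the opposite direction and approximates deletion by derivatives at $\omega=1$ (Giordano et al., 2019; Broderick et al., 2020). Jiao and Lee (2024) compute case-weight paths for the LASSO, Moitra and Rohatgi (2023) optimize over fractional weights in least squares, and Cui (2026) derives high-dimensional asymptotics for deletion diagnostics. Stability bounds (Bousquet and Elisseeff, 2002) limit the change in the fit in terms of $1/\lambda$, but do not compare different weights. We know of no earlier bound on $R_i$ or $R$ beyond squared error.

Section 2 finds the largest values of both ratios for losses with curvature bounded above and below. Section 3 treats the check loss, first with one predictor and then with several. Section 4 gives a small example, and Section 5 discusses what remains open. The proofs are in the Appendix.

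## 2 Case-Influence Graphs in Smooth M-estimation with Ridge Penalty

### 2.1 Optimality Conditions

Throughout, $\rho$ has its unique minimum at $0$, and the full-data and LOO solutions involved in a statement are assumed unique. For $0<\omega<1$, any minimizer may be used. Write $\tilde x_j=(1,x_j^\top)^\top$, let $\tilde X$ have rows $\tilde x_j^\top$, and put $\tilde I=\mathrm{diag}(0,1,\dots,1)$. Denote the solution of (1) by $\tilde\beta_\omega$ and its residuals by $r_{j,\omega}$. We begin with a standard fact; see Gibbs et al. (2025) for a related sign property.

**Lemma 1.** *If $\omega'<\omega$, then $r_{i,\omega}$ lies between $0$ and $r_{i,\omega'}$.*

We say that $\rho$ has *curvature ratio at most $\kappa$* if, after rescaling the objective, $\psi=\rho'$ satisfies

$$
1\le\frac{\psi(s)-\psi(t)}{s-t}\le\kappa\qquad(s\ne t).
$$

Squared error has $\kappa=1$. The expectile loss $|\tau-\mathbb I(r<0)|\,r^2$ of Newey and Powell (1987) has $\kappa=(1-\tau_*)/\tau_*$, where $\tau_*=\min(\tau,1-\tau)$. For such losses the optimality condition for (1) is

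$$
\sum_{j=1}^n\psi(r_{j,\omega})\tilde x_j-\lambda\tilde I\tilde\beta_\omega=g(\omega)\tilde x_i,\qquad g(\omega)=(1-\omega)\psi(r_{i,\omega}). \tag{2}
$$

### 2.2 Determining the Largest Overshoot

The right side of (2) has a fixed direction, which limits how sharply the path can turn. Define $C_0(\kappa)=C_1(\kappa)=1$ for $\kappa\le9$, and

$$
C_0(\kappa)=\frac{(\kappa+7)^2}{32(\kappa-1)},\qquad C_1(\kappa)=\frac{(\kappa+3)^3}{27(\kappa-1)^2}\qquad\text{for }\kappa\ge9.
$$

**Lemma 2.** *Let $W_1,W_2$ be diagonal matrices with diagonal entries in $[1,\kappa]$, and let $a,b$ be nonzero vectors at an angle $\phi>\pi/2$.*

*(i) If $\langle W_1a-W_2b,a-b\rangle\le0$, then $\sin^2\phi\ge1/C_1(\kappa)$.*

*(ii) If $W_1a-W_2b$ is orthogonal to $a$ and $b$, then $\sin^2\phi\ge1/C_0(\kappa)$.*

*In particular, neither hypothesis can hold when $\kappa\le9$.*

**Theorem 1.** *Suppose that $\rho$ has curvature ratio at most $\kappa$. Let $C=C_0(\kappa)$ if $\lambda=0$ and $C=C_1(\kappa)$ if $\lambda>0$.*

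*I. For every data set, every case and all $\omega'<\omega$, we have $D_i(\omega)\le C\,D_i(\omega')$.*

*II. For the expectile loss with ratio $\kappa$ and each $\lambda\ge0$, the suprema of $R_i$ and of $R$ over data sets both equal $C$, already with $p=1$.*

Thus the monotonicity known for ridge regression extends to all losses with $\kappa\le9$. For expectile regression it holds for all data if and only if $0.1\le\tau\le0.9$. At $\tau=0.01$, the worst overshoot is about $3.58$ without a penalty and $4.09$ with one.

For $\lambda=0$, classical matrix inequalities would give monotonicity for $\kappa\le3+2\sqrt2\approx5.83$, the best threshold for two arbitrary Hessians of condition number $\kappa$ (Strang, 1962). Lemma 2 reaches $9$ because the two Hessians are weighted sums over the same cases.

## 3 Case-Influence Graphs in Quantile Regression

From now on $\rho=\rho_\tau$. The KKT conditions for (1) require $\theta_j\in[\tau-1,\tau]$ for $j\ne i$ and $\theta_i\in\omega[\tau-1,\tau]$ such that

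$$
\sum_j\theta_j=0,\qquad\sum_j\theta_jx_j=\lambda\beta. \tag{3}
$$

Each $\theta_j$ equals its upper endpoint if the residual is positive and its lower endpoint if the residual is negative. Let $h_{jj}$ be the diagonal entries of the orthogonal projection onto the column space of $\tilde X$, and let $h=\max_jh_{jj}$.

### 3.1 A Single Predictor

**Theorem 2.** *Let $p=1$ and $\lambda\ge0$, and suppose that the $x_j$ are not all equal.*

*I. If $n\tau$ or $(n-1)\tau$ is an integer, then*

$$
D_i(\omega)\le nh_{ii}\,D_i(0)\qquad\text{for all }i\text{ and }\omega.
$$

*For every rational $\tau$ and every $H>1$, there are such data sets along which both $nh_{ii}$ and $R_i$ tend to $H$.*

*II. If neither number is an integer and $n\tau_*\ge3$, then $R_i$ is unbounded over data sets of size $n$.*

Part I always applies to the median. Its integrality condition also holds in all three single-predictor fits to the house sales data in Tu et al. (2019), where $n=200$ and $\tau=0.1,0.5,0.95$. The difference between the two parts persists in large Gaussian samples.

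**Proposition 1.** *Let $y_j=\beta_0^*+\beta^*x_j+\epsilon_j$, with all $x_j,\epsilon_j$ independent standard normal. Let $\lambda=0$, and fix a case $i$ and $K\ge1$. Along sample sizes for which $n\tau$ or $(n-1)\tau$ is an integer,*

$$
\limsup_n P(R_i>K)\le P(\chi^2_1>K-1).
$$

*Along sample sizes for which the fractional part of $n\tau$ stays at distance at least $\zeta>0$ from $\{0,\tau,1\}$,*

$$
\liminf_n P(R_i>K)\ge c(\tau,\zeta)\,K^{-2},\qquad c(\tau,\zeta)>0.
$$

### 3.2 Multiple Predictors

With a second predictor, small leverage no longer restricts the graph, even at the median. In this subsection, $c$, $C$ and the constants in $\asymp$ depend only on $\tau$.

**Proposition 2.** *Let $\varphi:[0,1]\to[0,\infty)$ be continuous with $\varphi(1)=0$. For any $\tau$, $\lambda\ge0$ and $\varepsilon>0$, there is a data set with $p=2$ and $h\le C/n$ in which some case has $\sup_\omega|D_i(\omega)-\varphi(\omega)|<\varepsilon$.*

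A high peak in one graph must nevertheless show in the deletion of some case. Let $\Delta$ be the largest absolute difference between the LOO residual of a case and its full-data residual. It is a by-product of exact LOO cross validation.

**Theorem 3.** *For every data set in any dimension, and all $i$ and $\omega$,*

$$
\begin{aligned}
D_i(\omega)&\le16\,\tau_*^{-2}\,n^2h\,\Delta^2, &\qquad R&\le16\,\tau_*^{-2}\,n^2h^2 &&\text{if }\lambda=0,\\
D_i(\omega)&\le4\,\tau_*^{-4}\,n^3\Delta^2, & R&\le4\,\tau_*^{-4}\,n^3h &&\text{if }\lambda>0.
\end{aligned}
$$

*Both bounds on $R$ have the exact order. For each $\lambda\ge0$ and all integers $1\le m\le N$, there is a data set with $p=2$, $n\asymp N$ and $h\asymp1/m$ for which $R$ is at least $c$ times the bound.*

For designs with $h=O(1/n)$, deletion therefore misses at most a constant factor without a penalty, but it can miss a factor of order $n^2$ with one. The next result locates the point at which single deletions stop controlling simultaneous downweighting.

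**Proposition 3.** *Give the cases weights $1-a_j$, where $a_j\ge0$ and $s=\sum_ja_j<1$. The squared change in the fitted values satisfies the bounds on $D_i(\omega)$ in Theorem 3 with $\Delta$ replaced by $\Delta/\{2(1-s)\}$. At $s=1$ there is no such bound: for any $\lambda\ge0$, with $p=2$, bounded $n$ and bounded Cook's distances, halving the weights of two cases can move the fit arbitrarily far.*

## 4 A Numerical Example

Take $\tau=0.3$, $\lambda=0$ and the following data, and downweight case 9.

| $j$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| $x_j$ | −1 | 1 | 20 | −10 | 4 | 10 | 15 | 25 | 0 |
| $y_j$ | 0 | 2 | 0 | 40 | 40 | 40 | 40 | 40 | −5 |

The path can be checked directly from (3). On its middle piece, for instance, $\theta_1=0.35\omega-0.8$ and $\theta_2=0.35\omega$.

| Weight | Fitted line | $D_9(\omega)$ |
|---|---|---|
| $6/7<\omega\le1$ | $0$ | $0$ |
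| $2/7<\omega<6/7$ | $1+x$ | $1605$ |
| $0\le\omega<2/7$ | $2(20-x)/19$ | $10032/361\approx27.8$ |

Halving the weight is about 58 times as influential as deletion, although the leverage is only $h_{99}\approx0.161$. If a tenth observation is added anywhere, then $n\tau=3$ and $h_{99}$ does not increase, so Theorem 2 gives $R_9<1.62$.

## 5 Discussion

We have determined how much of a case-influence graph can be missed by its endpoint. Cook's distance gives the maximum of the graph when $\kappa\le9$. For quantile regression with one predictor, it gives the maximum up to the factor $nh_{ii}$ at suitable sample sizes. With several predictors it says nothing about the height of its own graph, which is a reason to compute the whole path.

Theorem 1 is exact for expectiles and for the class of losses with a given $\kappa$, but a particular loss in the class may have a smaller constant. We have not optimized the dependence on $\tau$ in Theorem 3, and we have not proved an upper bound matching the tail $K^{-2}$ in Proposition 1.

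## A Appendix

We write $F$ for the full-data objective and $F_{-i}$ for the objective without case $i$.

### A.1 Proof of Lemma 1

Comparing the two solutions under each of the two weights gives $\rho(r_{i,\omega})\le\rho(r_{i,\omega'})$ and $F_{-i}(\tilde\beta_{\omega'})\le F_{-i}(\tilde\beta_\omega)$. If the residuals had opposite signs, some point on the segment between the solutions would have $i$th residual zero. By convexity it would be strictly better than $\tilde\beta_\omega$ at weight $\omega>0$. So the residuals lie on the same side of zero, where $\rho$ is strictly monotone. ∎

### A.2 Proof of Lemma 2

We may increase $\kappa$ to $9$ if it is smaller. Put $k=\kappa-1\ge8$, and let $w_{1j},w_{2j}$ be the diagonal entries. The hypotheses are preserved by a common rescaling of $a,b$ and by exchanging $(a,W_1)$ with $(b,W_2)$.

**(i)** Let $d=a-b$, and assume $\|d\|=1$ and $\|b\|\le\|a\|$. The hypothesis gives

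$$
1\le\sum_j\{(w_{2j}-1)b_j-(w_{1j}-1)a_j\}d_j\le k\sum_j\max(0,\,b_jd_j,\,-a_jd_j).
$$

The second inequality follows by checking $w_{1j},w_{2j}\in\{1,\kappa\}$. Since $b+td=a-(1-t)d$, the square $(b_j+td_j)^2$ is at least $4tb_jd_j$ and at least $-4(1-t)a_jd_j$. Hence

$$
\|b+td\|^2\ge4t/k\qquad(0\le t\le1/2). \tag{4}
$$

Put $r=\|b\|$ and $u=-\langle b,d\rangle$. Our assumptions say that $r^2<u\le1/2$, and

$$
-\cot\phi=G(r,u):=\frac{u-r^2}{\sqrt{r^2-u^2}},
$$

which is increasing in $u$.

If $r\le1/2$, then (4) with $t=r$ gives $u\le r-2/k$. With $y^2=kr-1$,

$$
G(r,u)\le G(r,r-2/k)=\frac{(\kappa-3)y-\kappa/y-y^3}{2k}\le\frac{\sqrt\kappa\,(\kappa-9)}{3\sqrt3\,k}. \tag{5}
$$

The last step holds because the numerator has derivative $(\kappa-3y^2)(1+y^2)/y^2$, so it is largest at $y^2=\kappa/3$.

If $r>1/2$, then (4) with $t=1/2$ gives $e:=u-r^2\le1/4-2/k$. Since $1/4+e<u\le1/2$,

$$
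r^2-u^2=u(1-u)-e\ge\tfrac14-(\tfrac14+e)^2.
$$

Thus $G(r,u)\le G(\frac12,\frac14+e)\le G(\frac12,\frac12-\frac2k)$, and the last bound in (5) applies again. In both cases,

$$
\frac1{\sin^2\phi}\le1+\frac{\kappa(\kappa-9)^2}{27k^2}=C_1(\kappa).
$$

**(ii)** Write $a=Aa'$ and $b=Bb'$ with unit vectors $a',b'$, and assume $A+B=1$ and $A\ge1/2$. Put $s=a'+b'$, $\xi=(8A)^{-1/2}\le1/2$ and $\ell=a'-\xi s$. Since $W_1a-W_2b$ is orthogonal to $\ell$,

$$
\langle a-b,\ell\rangle\le k\sum_j\max\{0,\,-a_j\ell_j,\,b_j\ell_j,\,-(a_j-b_j)\ell_j\}.
$$

We have $b=-B(a'-s)$ and $a-b=a'-Bs$. By the inequality $-xy\le(x-y)^2/4$, the last three terms in the maximum are at most $s_j^2/4$ times

$$
A\xi^2,\qquad B(1-\xi)^2,\qquad(\xi-B)^2,
$$

respectively. The first equals $1/8$. The second is at most $1/8$ because $(8A)^{-1/2}+(8B)^{-1/2}\ge1$ by convexity. The third is at most $1/8$ because $\xi-B$ increases from $0$ to $8^{-1/2}$ as $A$ goes from $1/2$ to $1$. As $s\perp a'-b'$, we obtain

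$$
\frac k{32}\|s\|^2\ge\langle a-b,\ell\rangle=\tfrac14\|a'-b'\|^2+(\tfrac12-B)(\tfrac12-\xi)\|s\|^2\ge\tfrac14\|a'-b'\|^2.
$$

Therefore $\tan^2(\phi/2)\le k/8$. For an obtuse angle this gives $\sin^2\phi\ge32k/(k+8)^2=1/C_0(\kappa)$. ∎

### A.3 Proof of Theorem 1

**I.** By Lemma 1, $g(\omega)$ lies between $0$ and $g(\omega')$. By (2), $\tilde\beta_\omega$ minimizes $F+g(\omega)\tilde x_i^\top\tilde\beta$, so strict convexity of $\rho$ implies that equal values of $g$ give equal fits. We may therefore assume that $0$, $g(\omega)$ and $g(\omega')$ are distinct. Put

$$
\alpha=\frac{\tilde\beta_1-\tilde\beta_\omega}{g(\omega)},\qquad\alpha'=\frac{\tilde\beta_\omega-\tilde\beta_{\omega'}}{g(\omega')-g(\omega)},\qquad a=\tilde X\alpha,\qquad b=\tilde X\alpha'.
$$

Taking differences in (2) gives

$$
\tilde X^\top W_1a+\lambda\tilde I\alpha=\tilde x_i=\tilde X^\top W_2b+\lambda\tilde I\alpha',
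$$

where $W_1,W_2$ are diagonal matrices of difference quotients of $\psi$. The first coordinate shows that $a,b\ne0$. Moreover,

$$
\langle W_1a-W_2b,a-b\rangle=-\lambda\|\tilde I(\alpha-\alpha')\|^2\le0,
$$

and if $\lambda=0$ then $W_1a-W_2b$ is orthogonal to both $a$ and $b$.

For some $s>0$ we have $D_i(\omega')/D_i(\omega)=\|a+sb\|^2/\|a\|^2$. This is at least $1$ if the angle $\phi$ between $a$ and $b$ is not obtuse, and at least $\sin^2\phi$ otherwise. Lemma 2 completes the proof.

**II.** Only $\kappa>9$ needs proof. By reflection and scaling, take $\rho(r)=\frac12r_+^2+\frac\kappa2(-r)_+^2$. For a distribution $\pi$ on $\mathbb R$, a number $\mu\ge0$ and an affine function $f$, let

$$
\Phi(f)=\int\rho(-f)\,d\pi+\frac\mu2(f')^2.
$$

We first find affine functions $a,b$ with $-\nabla\Phi(-a)=\nabla\Phi(b)$ whose angle in $L^2(\pi)$ attains or approaches the bound of Lemma 2.

For $\lambda=0$, take $\mu=0$, $a=x+1$ and $b=x-1$. Let $\pi$ have masses proportional to $(1,\kappa-3,1)$ at $x=-2,0,2$. The gradient condition says that $\psi(a)+\psi(-b)$, whose values are $(3-\kappa,2,3-\kappa)$, is orthogonal to $1$ and $x$. This holds, and $\tan^2(\phi/2)=1/\int x^2d\pi=k/8$.

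For $\lambda>0$, put $t=(\kappa+3)/(3k)<1/2$. Let $\pi$ have mass $3/(\kappa+3)$ at $t$ and the rest at $-t$, so that its mean is $\bar x=2/k-t$. Take $b=x$ and $a=1+x+\varepsilon(x-\bar x)$ with small $\varepsilon>0$. On the support of $\pi$,

$$
\psi(a)+\psi(-b)=1+\varepsilon(x-\bar x)-kx\,\mathbb I(x=t).
$$

Its integral is zero, and its integral against $x$ is $\bar x-t+\varepsilon\,\mathrm{Var}(x)$. The gradient condition thus holds with $\mu=(t-\bar x)/\varepsilon-\mathrm{Var}(x)>0$. As $\varepsilon\to0$, the quantities in A.2 tend to $r=t$, $u=t-2/k$ and $y^2=\kappa/3$, which give equality in (5).

In either case let $\Lambda=\nabla\Phi(b)$, and choose $s>0$ with $\|a+sb\|=\|a\|\sin\phi$. Since $\nabla\Phi$ is positively homogeneous, the strongly convex function

$$
\Phi(f)-\{s-(1+s)\omega\}\Lambda(f) \tag{6}
$$

has minimizers $-a$, $0$ and $sb$ at $\omega=1$, $s/(1+s)$ and $0$. These give the ratio $1/\sin^2\phi$. After an arbitrarily small change of $\Lambda$, we may write $\Lambda(f)=\gamma f(x_*)$.

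It remains to realize (6) by data. Take $m$ cases with response $0$ whose covariate distribution tends to $\pi$. At $x_*$, add case $i$ with $\psi(y_i)=-(1+s)\gamma m$, and $m'=\lceil\sqrt m\rceil$ cases with $\psi(y_j)=s\gamma m/m'$. Use the penalty $m\mu$; rescaling $x$ turns a positive penalty into any prescribed $\lambda>0$. Since

$$
|\rho(y-f)-\rho(y)+\psi(y)f|\le\kappa f^2/2,
$$

the objective divided by $m$ converges locally uniformly to (6), up to constants, and so the minimizers converge. Deleting any other case leaves the limit unchanged. Hence $\max_{j\ne i}D_j(0)=o(m)$, and both $R_i$ and $R$ come arbitrarily close to $C$. ∎

### A.4 Proof of Theorem 2

**The bound in I.** Fix the slope $\beta$ and put $e_j=y_j-\beta x_j$. We claim that one intercept minimizes both $F$ and $F_{-i}$.

If $n\tau=k$ is an integer, the minimizers for $F$ form the interval $[e_{(k)},e_{(k+1)}]$. It contains the $k$th smallest of the $e_j$, $j\ne i$, which minimizes $F_{-i}$. If $(n-1)\tau=k$, the minimizers for $F_{-i}$ form the interval between the $k$th and $(k+1)$th smallest of the $e_j$, $j\ne i$. It contains $e_{(k+1)}$, which minimizes $F$. Consequently,

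$$
\min_{\beta_0}\{\omega F+(1-\omega)F_{-i}\}=\omega\min_{\beta_0}F+(1-\omega)\min_{\beta_0}F_{-i}.
$$

The two minima on the right are convex functions of the scalar $\beta$ with unique minimizers. So the slope at weight $\omega$ lies between the full-data and LOO slopes. By Lemma 1, the same is true of the fitted value at $x_i$.

Let $\xi=(x_j-x_i)_{j\le n}$ and write $\hat f^i_0-\hat f=A\mathbf 1+B\xi$. We have shown that $\hat f^i_\omega-\hat f$ lies in the parallelogram with vertices $0$, $A\mathbf 1$, $B\xi$ and $A\mathbf 1+B\xi$. If $\phi$ is the angle between $\mathbf 1$ and $\xi$, each vertex has norm at most $\|A\mathbf 1+B\xi\|/\sin\phi$. The bound follows from

$$
\frac1{\sin^2\phi}=\frac{\sum_j(x_j-x_i)^2}{\sum_j(x_j-\bar x)^2}=nh_{ii}. \tag{7}
$$

**A common setting for the examples.** Multiplying the covariates by $t$ preserves the leverages and acts on the fit like dividing $\lambda$ by $t^2$. As $t\to\infty$, limit points of penalized solutions solve the unpenalized problem. It therefore suffices to construct examples with $\lambda=0$.

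Let $\vartheta$ be the fractional part of $n\tau$. Each example has three candidate lines and a small set $J$ of cases that may be interpolated. Outside $J$, case $i$ and $\lfloor n\tau\rfloor-2$ other cases lie below all three lines, and the rest lie above them. With $u_j=\tau-\theta_j\in[0,1]$ and $Z=\sum_{j\notin J}\theta_j\xi_j$, the conditions (3) become

$$
\sum_{j\in J}u_j=1+\nu,\qquad\sum_{j\in J}u_j\xi_j=\tau\sum_{j\in J}\xi_j+Z,\qquad\nu=\vartheta+(1-\omega)(1-\tau). \tag{8}
$$

Here $u_j=0$ for a case above the line and $u_j=1$ for a case below it. If (8) holds and two interpolated cases with distinct covariates have $0<u_j<1$, then the line is the unique solution, by complementary slackness.

**Sharpness in I.** Let $\vartheta=0$, $x_i=0$, $\sigma^2=1/(H-1)$ and $g=1/(1+\sigma^2)$. For large $L$, let cases $1,\dots,4$ be

$$
(0,0),\qquad(-L,0),\qquad(-L^{-1},\,1-L^{-2}),\qquad(0,\,1-L^{-2}+g/L).
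$$

On each side of the lines, split the remaining covariates as evenly as possible between $-1\pm\sigma$. Then $Z=O(1)$ as $n\to\infty$. Move one covariate by $O(L)$ so that the second equation of (8) reads $Lu_2+u_3/L=3(1-\tau)/(4L)$. The unique solutions are as follows.

- At $\omega=1$, the line through cases 1 and 2, with $u_3=u_4=0$ and $u_2=1-u_1=3(1-\tau)/(4L^2)$.
- At $\omega=1/2$, the line through cases 2 and 3, with $u_1=1$, $u_4=0$, $u_2=(1-\tau)/\{4(L^2-1)\}$ and $u_3=(1-\tau)/2-u_2$.
- At $\omega=0$, the line through cases 3 and 4, with $u_1=1$, $u_2=0$ and $u_3=3u_4=3(1-\tau)/4$.

Let $n\to\infty$ and then $L\to\infty$. The three lines tend to $0$, $1$ and $1+gx$, and the design has limiting mean $-1$ and variance $\sigma^2$. Hence $D_i(1/2)/D_i(0)$ and $nh_{ii}$ both tend to $1/(1-g)=H$.

**II.** Here $\vartheta\notin\{0,\tau\}$. Reflecting the responses replaces $(\tau,\vartheta)$ by $(1-\tau,1-\vartheta)$, so we may assume $\tau+\zeta\le\vartheta\le1-\zeta$ for some $\zeta>0$. Let $J=\{1,2,3\}$ and

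$$
\xi_1=-\varepsilon a,\qquad\xi_2=\varepsilon b,\qquad\xi_3=d,\qquad a,b\in[1,1+\eta],\quad d\in[1,2],\quad0<\varepsilon\le\eta, \tag{9}
$$

where $\eta\le1/4$ is chosen below. Let $\ell_{jk}$ be the line through cases $j$ and $k$, and suppose that $y_2=\ell_{13}(x_2)+\varepsilon\delta$ with $\delta>0$. Then

$$
\ell_{12}-\ell_{13}=\frac{\delta(x-x_1)}{a+b},\qquad\ell_{23}-\ell_{13}=\frac{\varepsilon\delta(x_3-x)}{d-\varepsilon b}. \tag{10}
$$

Thus case 2 is above $\ell_{13}$, case 3 is below $\ell_{12}$, and case 1 is below $\ell_{23}$. Suppose further that

$$
\tau(\xi_1+\xi_2+\xi_3)+Z=d-\varepsilon r\quad\text{with}\quad1-\tfrac34\zeta\le r\le1-\tfrac14\zeta. \tag{11}
$$

Substituting $u_3=1-\varepsilon w/d$ turns (8) into

$$
u_1+u_2-\varepsilon w/d=\nu,\qquad au_1-bu_2+w=r.
$$

Let $\omega_*\in(0,1)$ be the weight at which $\nu=1$. When $\varepsilon=0$ and $a=b=1$, these equations have the following solutions.

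| Weight | Line | Fixed variable | Remaining variables |
|---|---|---|---|
| $1$ | $\ell_{13}$ | $u_2=0$ | $u_1=\vartheta,\quad w=r-\vartheta$ |
| $\omega_*$ | $\ell_{12}$ | $w=0$ | $u_1=(1+r)/2,\quad u_2=(1-r)/2$ |
| $0$ | $\ell_{23}$ | $u_1=1$ | $u_2=\vartheta-\tau,\quad w=r-1+\vartheta-\tau$ |

All entries in the last column lie in a compact subset of $(0,1)$ depending only on $\tau$ and $\zeta$, and each linear system is nonsingular. So for small $\eta=\eta(\tau,\zeta)$, the three lines are the unique solutions throughout (9). By (10) and (7),

$$
R_i\ge\frac{\sum_j(x_j-x_1)^2}{36\,\varepsilon^2\sum_j(x_j-x_3)^2}\ge\frac1{36\,\varepsilon^2\,nh_{33}}. \tag{12}
$$

The assumption $n\tau_*\ge3$ leaves at least one case outside $J\cup\{i\}$ on each side of the lines. Their covariates can be chosen to satisfy (11), and their responses to put them on the required sides. Since $h_{33}\le1$, letting $\varepsilon\to0$ proves II. ∎

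### A.5 Proof of Proposition 1

The full-data and LOO solutions are almost surely unique. Indeed, almost surely no three cases are collinear, and a dual variable at an endpoint for an interpolated pair would impose a nontrivial linear relation on the $x_j$. The first assertion now follows from Theorem 2, since $nh_{ii}\to1+x_i^2$ in probability.

For the second, we bound from below the probability of the configuration in Part II of A.4. We condition on the interpolated cases, as in Koenker and Bassett (1978) and Knight (2008). Constants depend only on $\tau$ and $\zeta$.

Let $\ell^*$ be the population quantile line. Fix an ordered triple of cases other than $i$, labeled $1,2,3$. Require that

- $|x_i|\le1$, $y_i<\ell^*(x_i)-1$, and (9) holds;
- $|y_j-\ell^*(x_j)|\le n^{-1/2}$ for $j=1,3$;
- $0<\delta<1/n$.

These events have joint probability at least $c\,\varepsilon^2\cdot n^{-1}\cdot\varepsilon n^{-1}$. Condition on these four cases. The coefficients of the three lines differ from those of $\ell^*$ by $O(n^{-1/2})$, and from each other by $O(1/n)$. A further case therefore lies below all three with probability $\tau+O(n^{-1/2})$, and between them with probability $O(1/n)$. By Stirling's formula, with probability at least $cn^{-1/2}$ exactly $\lfloor n\tau\rfloor-2$ of the further cases lie below and the rest lie above.

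Condition also on the sides. The remaining covariates are independent. Their densities $q_j$ relative to the standard normal are uniformly bounded and satisfy $|\log q_j(x)|\le C(1+x^2)/\sqrt n$. Writing $E_0$ for expectation under independent standard normal covariates,

$$
-E_0\log q_j=E_0(q_j-1-\log q_j)\le CE_0\log^2q_j\le C/n.
$$

Under this reference law, $Z$ is normal with mean $O(1)$ and variance of order $n$. Given $Z=z$ with $z$ bounded, each $x_j$ is normal with mean $O(1/n)$ and variance $1-O(1/n)$, so $E_0(\log q_j\mid Z=z)\ge-C/n$. Jensen's inequality gives $E_0(\prod_jq_j\mid Z=z)\ge c$. Hence the actual density of $Z$ is at least $cn^{-1/2}$ on the interval specified by (11), and (11) has conditional probability at least $c\varepsilon n^{-1/2}$.

The configuration thus has probability at least $c\varepsilon^4n^{-3}$. Different ordered triples give disjoint events, because the three solutions identify the triple. The union has probability at least $c\varepsilon^4$.

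On this union $|x_3|\le3$. Since $\bar x\to0$ and the sample variance tends to $1$, we have $nh_{33}\le11$ outside an event of probability $o(1)$. Taking $\varepsilon=\min(\eta,1/20)K^{-1/2}$ in (12) finishes the proof. ∎

### A.6 Proof of Proposition 2

We first describe a construction that is also used in A.7 and A.8. Begin without an intercept, with $\beta=(u,v)$ and $\lambda=0$. A case contributes a linear term and a hinge:

$$
\rho_\tau(y-x^\top\beta)=\tau(y-x^\top\beta)+(x^\top\beta-y)_+.
$$

Call the case *small* if $\|x\|_\infty\le1$. Call it *remote* if $y$ is so large that its hinge vanishes near all minimizers under consideration. Such hinges are nonnegative and can be ignored. A linear function with coefficients bounded by $B\ge1$ is, up to a constant, the loss of $O(B)$ small remote cases. We can therefore prescribe the hinges and the linear part of $F$ separately.

To restore the intercept to such a data set of size $n_1$, add $n_0=\lceil n_1/\tau_*\rceil+2$ cases with $x=0$ and $y=0$. If a total weight of at most one is removed, replacing $\beta_0\ne0$ by $0$ strictly lowers the objective, so the solutions are unchanged. For $z=\beta_0\mathbf 1+X\beta$ we have $|\beta_0|\le\|z\|/\sqrt{n_0}$ and $\|X\beta\|\le2\|z\|$. Hence, if $h'$ was the largest leverage before, then $\sqrt h\le n_0^{-1/2}+2\sqrt{h'}$.

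Now put $q(t)=\sqrt{\varphi(1-t)}$. Fix a small $M>0$, and choose $K$ so that $q$ varies by less than $M$ on intervals of length $1/K$. The sequences $A_k=Mk+q(k/K)$ and $B_k=Mk-q(k/K)$ increase from $0$. Let case $i$ be remote with loss $2Kv$ up to a constant, and use $O(K)$ small cases to arrange that

$$
F=\sum_{k=0}^K\{(v+u-A_k)_++(v-u-B_k)_+\}-v.
$$

At weight $\omega=1-t$ the objective is $F-2tKv$, which separates in $A=v+u$ and $B=v-u$. Its derivative in $A$ is $\#\{k:A_k<A\}-\frac12-tK$, and likewise in $B$. The solution is unique at $t=0$, where it is the origin, and at $t=1$. For $k\le tK\le k+1$, every solution has $A\in[A_k,A_{k+1}]$ and $B\in[B_k,B_{k+1}]$, so that $|u-q(t)|\le2M$.

Add $K$ remote cases at each of $\pm(L,0)$ and $\pm(0,K)$. Their linear terms cancel, $n=O(K)$, and all leverages are $O(1/K)$. As $L\to\infty$, we have $D_i(\omega)/(2KL^2)-u^2\to0$ uniformly. Dividing the responses by $\sqrt{2K}\,L$ gives the result for $\lambda=0$. The rescaling in A.4 transfers it to $\lambda>0$, uniformly in $\omega$ by compactness and the continuity of $\varphi$. ∎

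### A.7 Proof of Theorem 3

**Upper bounds.** Let $r_j$ and $\theta_j$ be the full-data residuals and dual variables. For any other coefficient vector $\tilde\beta'$, put

$$
z=\tilde X(\tilde\beta'-\tilde\beta_1),\qquad E=F(\tilde\beta')-F(\tilde\beta_1),\qquad e_j=\rho_\tau(r_j-z_j)-\rho_\tau(r_j).
$$

We start with a comparison familiar from stability theory (Kutin and Niyogi, 2002). If $r_j^{[-j]}$ is the LOO residual, then $F_{-j}(\tilde\beta')\ge\min F_{-j}\ge F(\tilde\beta_1)-\rho_\tau(r_j^{[-j]})$. As $\rho_\tau$ is 1-Lipschitz,

$$
e_j\le Q:=E+\Delta\qquad\text{for all }j. \tag{13}
$$

If $\tilde\beta'$ solves (1), then $E\le(1-\omega)e_i\le\Delta$ by Lemma 1, so $Q\le2\Delta$.

Let $S=\{j:r_jz_j>0\}$. Then

$$
\tau_*|z_j|\le e_j\le Q\quad(j\notin S),\qquad\tau_*|z_j|\le\theta_jz_j\quad(j\in S). \tag{14}
$$

Suppose that $\lambda=0$. By (3), $\sum_j\theta_jz_j=0$, and by convexity $-\theta_jz_j\le e_j$. Hence $\sum_{j\in S}\theta_jz_j\le nQ$, and (14) gives $\|z\|_1\le2nQ/\tau_*$. Every vector in the column space of $\tilde X$ has $\|z\|_\infty\le\sqrt h\,\|z\|$. Together with $\|z\|^2\le\|z\|_\infty\|z\|_1$, this gives

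$$
\|z\|^2\le h\|z\|_1^2\le4\tau_*^{-2}n^2hQ^2. \tag{15}
$$

Suppose that $\lambda>0$, and fix $j\in S$. Let $\theta^{[-j]}$ be the LOO dual vector, with $j$th entry zero, and put $\eta=\theta^{[-j]}-\theta$. Let $\delta$ and $\delta_j$ be the changes in the slope vector from the full-data solution to $\tilde\beta'$ and to the $j$th LOO solution. Strong convexity gives $\lambda\|\delta\|^2\le2E$ and $\lambda\|\delta_j\|^2\le2\Delta$. By (3),

$$
|\eta^\top z|=\lambda|\delta_j^\top\delta|\le2\sqrt{E\Delta}\le Q.
$$

For $k\in S$ we have $\eta_kz_k\le0$, because $\theta_k$ is the endpoint with the sign of $z_k$. For $k\notin S$ we have $\eta_kz_k\le|z_k|\le Q/\tau_*$. Therefore

$$
\theta_jz_j=\sum_{k\ne j}\eta_kz_k-\eta^\top z\le nQ/\tau_*.
$$

With (14), this yields $\|z\|_\infty\le nQ/\tau_*^2$, and so

$$
\|z\|^2\le\tau_*^{-4}n^3Q^2. \tag{16}
$$

Substituting $Q\le2\Delta$ in (15) and (16) gives the bounds on $D_i(\omega)$. The bounds on $R$ follow from $\Delta^2\le h\max_jD_j(0)$.

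**Lower bound for $\lambda=0$.** Put $N_1=\lceil10N/(1-\tau)\rceil$. We construct

$$
F=2u+8v+N_1(-u)_++10m(-v)_++10(u+v-1)_+. \tag{17}
$$

The hinges come from small cases. The $N_1$ cases with $x=(-1,0)$ also contribute $\tau N_1u$, which we cancel with $m$ remote cases at $(L,0)$, where $L=N_1/m$. Case $i$ is remote with loss $8u+16v$ up to a constant. The rest of the linear part needs $O(m)$ small remote cases.

Since $F\ge2(|u|+|v|)$, the solution is the origin, and it stays there when a small case is deleted. Deleting a case at $(L,0)$ adds $\tau Lu$, which does not move the solution either, because $N_1>2+\tau L$.

When case $i$ has weight $1/2$, the linear part is $-2u$ and the solution is $(1,0)$. At weight $0$, the linear part is $-6u-8v$ and the solution is $(0,1)$. The multipliers of the two active hinges are $2,2$ and $2,8$, respectively. They are interior, so both solutions are unique. Thus

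$$
\max_jD_j(0)=\sum_jx_{j2}^2\asymp m,\qquad D_i(1/2)=\sum_jx_{j1}^2\ge mL^2,
$$

and $R\ge c(N/m)^2$.

We have $n\asymp N$. The inequality $X^\top X\succeq\mathrm{diag}(N_1+mL^2,10m)$ gives $h\le C/m$, and the second column of $X$ shows that $h\ge c/m$.

**Lower bound for $\lambda>0$.** Replace the $m$ cases at $(L,0)$ by $N$ remote cases at $(N_1,0)$. The total loss is now (17) minus $\tau(N-1)N_1u$. Choose $b$ with $\lambda b=(\tau(N-1)N_1,0)^\top$. Replace each $y_j$ by $x_j^\top b+\varepsilon y_j$, and write $\beta=b+\varepsilon(u,v)^\top$. After division by $\varepsilon$, the penalized objective is, up to a constant, (17) plus $\varepsilon\lambda(u^2+v^2)/2$.

A polyhedral convex function grows at least linearly away from a unique minimizer. So for small $\varepsilon$, all the solutions found above are unchanged; here we use $N_1>2+\tau N_1$. The estimates of $n$, $h$ and $\varepsilon^{-2}\max_jD_j(0)$ hold as before, while $\varepsilon^{-2}D_i(1/2)\ge NN_1^2$. Hence $R\ge cN^3/m$. ∎

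### A.8 Proof of Proposition 3

For the reweighted solution, (13) gives $E\le\sum_ja_je_j\le s(E+\Delta)$. Hence $Q\le\Delta/(1-s)$, and (15) and (16) prove the first assertion.

For the second, let $L\ge1$ and take two remote cases with losses $4(u+v)$ and $4(u-v)$ up to constants. Using a number of small cases that is bounded in $L$, arrange that

$$
F=(4-L^{-1})u+2|v|+10(-u)_++10\sum_\pm(u/L\pm v-1)_+.
$$

Again $F\ge2(|u|+|v|)$, so the solution is the origin, also after deleting a small case. Deleting one of the two remote cases gives the unique solution $(0,\pm1)$, with multiplier $1/L$ on $(-u)_+$ and $2$ on the other active hinge. All Cook's distances are therefore bounded in $L$.

Halving both weights subtracts $4u$ from $F$. The unique solution is then $(L,0)$, with multiplier $1/2$ on each of the last two hinges. The fit moves by at least $L$, which is arbitrary. The intercept is restored as in A.6, and the rescaling in A.4 covers $\lambda>0$. ∎
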